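\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}_T}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\uY}{\underline{Y}}
\newcommand{\uZ}{\underline{Z}}

\title{Telling a locally stationary autoregression\\ from its stationary approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonlinear autoregression can be made time-varying in two ways. One may
change the coefficients at each step of the recursion, or one may solve the
recursion with frozen coefficients and evaluate the solution at the current
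time. The two arrays differ by $O_p(1/T)$ at each time point, and one is
routinely replaced by the other. We ask whether a sample of size $T$ can
reveal the difference. The answer is governed by the moment exponent $\rho$
in the definition of local stationarity. If $\rho>1$, the two laws merge in
total variation. For bounded autoregressions of the type studied by Vogt
(2012), we give necessary and sufficient conditions for merging and for
asymptotic singularity. For nondegenerate models of order one, we show that
the threshold is exactly $\rho=1$ and find the exponent of the merging rate.
Finally, the two constructions can have different minimax rates. In certain
smooth models with $d$ lags, the first does not allow estimation faster than
the $(d+1)$-dimensional rate, whereas the second allows a rate arbitrarily
close to the $d$-dimensional one.
\end{abstract}

\section{Introduction}

Time series with slowly drifting dynamics are commonly modelled as locally
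stationary in the sense of Dahlhaus \cite{D96,D97}. Much of the asymptotic
theory for such series rests on one step: the observed variables are
exchanged for stationary approximations, and the resulting error is bounded.

For nonlinear models, this step has been worked out by a number of authors.
Dahlhaus and Subba Rao \cite{DS06} treat ARCH processes with time-varying
coefficients. Zhang and Wu \cite{ZW15} and Dahlhaus, Richter and Wu
\cite{DRW19} treat recursions that contract in $L^q$. Vogt \cite{V12} allows
the recursion to expand on a bounded set, at the price of controlling only a
small moment of the error. These results bound the error at each time point,
and the bound is then carried through the statistic at hand. Truquet
\cite{T19} works with total variation, for windows of consecutive
observations. Laws of whole samples are compared with Gaussian white noise by
Butucea, Meister and Rohde \cite{BMR24} for Gaussian locally stationary
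processes, and with regression experiments by Grama and Neumann \cite{GN06}
for stationary autoregressions.

In this paper, we ask whether the exchange can be noticed by any statistic at
all. Consider the time-varying nonlinear autoregressive (tvNAR) process
\begin{equation}\label{tvNAR}
Y_{t,T}=m\Big(\frac tT,\uY_{t-1,T}\Big)
+\sigma\Big(\frac tT,\uY_{t-1,T}\Big)\eps_t
\qquad\text{for } t=1,\dots,T
\end{equation}
of \cite{V12}, where $\uY_{t-1,T}=(Y_{t-1,T},\dots,Y_{t-d,T})$ and the errors
$\eps_t$ are i.i.d. Its stationary approximation at rescaled time $u$ solves
\begin{equation}\label{NAR}
Y_t(u)=m\big(u,\uY_{t-1}(u)\big)+\sigma\big(u,\uY_{t-1}(u)\big)\eps_t .
\end{equation}
We call
\begin{equation}\label{diag}
Z_{t,T}=Y_t(t/T)
\end{equation}
the \emph{diagonal array}. It is the array that replaces $Y_{t,T}$ in the bias
calculations of \cite{V12}. It is also a model in its own right, since Zhou
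and Wu \cite[Section 4.2]{ZW09} define nonstationary nonlinear time series by
\eqref{diag}. Vogt \cite[Section 3.1]{V12} points out that the two arrays are
not equal. To our knowledge, it has not been asked whether they can be told
apart from data.

Section \ref{sec-dist} answers this question in terms of the moment exponent
$\rho$ of local stationarity, which is recalled in Section \ref{sec-ls}. If
$1<\rho\le2$, the total variation distance between the two samples is
$O(T^{1/\rho-1})$, so results on one array transfer to the other. The harder
part is the converse. For any order $d$, we characterize when the distance
tends to zero and when it tends to one. For nondegenerate models with $d=1$,
we show that the exponent $1/\rho-1$ is sharp, and that the samples are
asymptotically singular if the best value of $\rho$ is below one.

Section \ref{sec-est} shows that the difference affects estimation. Smoothing
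in time adds one dimension to the problem of estimating $m$; this is the
reason why additive models are introduced in \cite{V12}. We construct smooth
models in which the extra dimension is unavoidable for the tvNAR process, but
is almost free for the diagonal array. In a submodel, a nonparametric
coefficient curve can be estimated from the diagonal array at nearly the
parametric rate.

\section{Local stationarity}\label{sec-ls}

Let $\psi_t=(\dots,\eps_{t-1},\eps_t)$. Throughout, the solutions of
\eqref{NAR} have the form $Y_t(u)=F(u,\psi_t)$, so all processes are driven by
the same errors. As in \cite{V12}, we put $Y_{t,T}=Y_t(0)$ for $t\le0$. With
$u_t=\max\{t,0\}/T$, we let $Z_{t,T}=Y_t(u_t)$ for all $t\le T$.

According to Definition 2.1 of \cite{V12}, the tvNAR process is locally
stationary with these approximations if
\begin{equation}\label{ls}
|Y_{t,T}-Y_t(u)|\le\Big(\Big|\frac tT-u\Big|+\frac1T\Big)U_{t,T}(u),
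\qquad \sup_{u,t,T}\ex\big[U_{t,T}(u)^\rho\big]<\infty ,
\end{equation}
for some $\rho>0$. In particular, $Y_{t,T}-Z_{t,T}=O_p(1/T)$. Applying
\eqref{ls} at two points $u,v$ and letting $T\to\infty$ with $t/T\to u$, we
obtain
\begin{equation}\label{lip}
\ex|Y_0(u)-Y_0(v)|^\rho\le C|u-v|^\rho\qquad\text{for all }u,v\in[0,1].
\end{equation}
This is the stochastic Lipschitz condition of \cite{ZW09}. It implies that the
diagonal array satisfies \eqref{ls} as well, with the same approximations and
the same exponent. We define
\[
\rho^*=\sup\{\rho\in(0,2]:\ \eqref{lip}\text{ holds for some }C<\infty\}.
\]

Let $P_T$ and $Q_T$ be the laws of $(Y_{1,T},\dots,Y_{T,T})$ and
$(Z_{1,T},\dots,Z_{T,T})$. Our object of study is
\[
\TV=\|P_T-Q_T\|=\sup_B|P_T(B)-Q_T(B)|.
\]
If $\TV\to0$, no test between the two arrays has asymptotic power above its
level. If $\TV\to1$, some test has both error probabilities tending to zero.

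\section{The distance between the two arrays}\label{sec-dist}

We collect location and scale in the function $a=(m,\sigma)$. For
$\alpha=(\mu,\varsigma)\in\R^2$ and $e\in\R$, we write $|\alpha|$ for the
maximum norm and $\alpha[e]=\mu+\varsigma e$. If $\varsigma>0$, then
$f_\alpha$ denotes the density of $\alpha[\eps_0]$. The symbol $\KL$ stands
for Kullback--Leibler divergence.

\subsection{Assumptions}

The following conditions on the errors are in force throughout the paper.
\begin{itemize}
\item[(E1)] The variables $\eps_t$ are i.i.d.\ with mean zero and finite
variance. Their density $f_\eps$ is bounded, continuous and positive.
\item[(E2)] For each compact subset of $\R\times(0,\infty)$, there is a
constant $C$ such that $\KL(f_\alpha,f_\eps)\le C|\alpha-(0,1)|^2$ on this set.
\end{itemize}
They hold for Gaussian, logistic and Laplace errors, and for Student errors
with finite variance. From Theorem \ref{th-crit} on, we also use the following
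conditions on $a$.
\begin{itemize}
\item[(A1)] $a$ takes values in $\K=[-C_m,C_m]\times[c_\sigma,C_\sigma]$,
where $C_m,c_\sigma>0$.
\item[(A2)] $a$ is continuously differentiable in $y$. For some $\Delta\ge1$,
we have $|\partial_ja(u,y)|\le\Delta$ for $j=1,\dots,d$ and
$|a(u,y)-a(v,y)|\le\Delta|u-v|$.
\item[(A3)] For some $K_1>0$, we have $|\partial_ja(u,y)|\le\delta$ whenever
$\|y\|_\infty>K_1$, where $\delta$ satisfies the bound \eqref{delta} in
Appendix \ref{appA}.
\end{itemize}
These are conditions (M1)--(M3) and ($\Sigma$1)--($\Sigma$3) of \cite{V12},
except that the explicit bound on $\delta$ is different. Both bounds hold if
$a(u,\cdot)$ is constant outside a fixed compact set, however steep it is
inside.

\subsection{An upper bound}

Given $\psi_{t-1}$, the variable $Z_{t,T}$ has location and scale
$a(u_t,\uY_{t-1}(u_t))$. The recursion \eqref{tvNAR} would prescribe
$a(u_t,\uZ_{t-1,T})$ instead. We measure the discrepancy by
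\[
D_{t,T}=\big|a\big(u_t,\uY_{t-1}(u_t)\big)-a\big(u_t,\uZ_{t-1,T}\big)\big|,
\qquad H_T=\sum_{t=1}^TD_{t,T}^2 .
\]
The first result does not require $m$ or $\sigma$ to be bounded.

\begin{theorem}\label{th-up}
Let $\sigma\ge c_\sigma>0$, and let $a$ be Lipschitz in $y$ uniformly in $u$.
Then $\TV\le C\,\ex[1\wedge H_T^{1/2}]$. If \eqref{lip} holds with
$1\le\rho\le2$, then
\[
\TV\le C\,T^{1/\rho-1}.
\]
The constants depend only on $d$, $f_\eps$, $c_\sigma$, the Lipschitz constant
of $a$ and the constants in \eqref{lip}.
\end{theorem}

If these constants are uniform over a class of models and $\rho>1$, the two
arrays therefore generate asymptotically equivalent experiments in the sense
of Le Cam. Contraction conditions that imply \eqref{lip} are given in
\cite[Proposition 4]{ZW09} and \cite[Section 4]{DRW19}. The proof applies, on
all dyadic scales at once, a stopping argument of the kind used by Kabanov,
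Liptser and Shiryaev \cite{KLS86}.

\subsection{A necessary and sufficient condition}

\begin{theorem}\label{th-crit}
Let {\rm(A1)--(A3)} be fulfilled. Then, as $T\to\infty$:
\begin{itemize}
\item[\rm(i)] $\TV\to0$ if and only if $\ex H_T\to0$;
\item[\rm(ii)] $\TV\to1$ if and only if $\ex H_T\to\infty$.
\end{itemize}
\end{theorem}

The difficulty is that $D_{t,T}$ is not observed. It involves the values
$Y_{t-j}(u_t)$, whereas the sample contains only one point of each curve
$v\mapsto Y_{t-j}(v)$. We show that a recursive filter recovers the whole
curves from the diagonal array with exponentially small error. This is an
invertibility property like those known for GARCH models; cf.\ Straumann and
Mikosch \cite{SM06}. The filter predicts when, and in which direction, the
diagonal array will depart from \eqref{tvNAR}, and a martingale test
accumulates these departures.

\subsection{The threshold for models of order one}

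For $d=1$, the criterion can be evaluated. We call $u$ an \emph{affine point}
if there are $b_0,b_1\in\R$ such that
\begin{equation}\label{affine}
\partial_ua(u,y)+(b_0+b_1y)\,\partial_ya(u,y)=(b_0,0)+b_1a(u,y)
\qquad\text{for all }y\in\R .
\end{equation}
We add two conditions.
\begin{itemize}
\item[(A4)] $d=1$, and $a$ is continuously differentiable on $[0,1]\times\R$.
\item[(A5)] The set of affine points contains no interval.
\end{itemize}
Equation \eqref{affine} is the infinitesimal form of a model in which time
only shifts and rescales one fixed autoregression, that is,
$Y_t(u)=\mu(u)+\varsigma(u)X_t$. With $\mu$ and $\varsigma$ Lipschitz, such a
model satisfies \eqref{lip} with $\rho=2$ whatever the dynamics of $X_t$, so it
is covered by Theorem \ref{th-up}.

Let $\Phi_{n,u}(y)$ be the value after $n$ steps of \eqref{NAR} started from
$y$. The moment Lyapunov function is
\[
\Lambda_u(\rho)=\lim_{n\to\infty}\frac1n\log\sup_y\ex|\Phi_{n,u}'(y)|^\rho ,
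\qquad 0<\rho\le2 .
\]
The limit exists in $[-\infty,\infty)$ by submultiplicativity.

\begin{theorem}\label{th-sharp}
Let {\rm(A1)--(A5)} be fulfilled. Then:
\begin{itemize}
\item[\rm(i)] $\rho^*=\sup\{\rho\in(0,2]:\Lambda_u(\rho)<0\text{ for all }
u\in[0,1]\}>0$;
\item[\rm(ii)] if $\rho^*<1$, then $\TV\to1$;
\item[\rm(iii)] if $\rho^*\ge1$, then $\TV=T^{1/\rho^*-1+o(1)}$.
\end{itemize}
\end{theorem}

To get an idea of the proof, follow the two solutions $Y_s(u)$ and
$Y_s(u+1/T)$ as $s$ increases. Their distance is usually of order $1/T$, but a
run of steps through steep parts of $a$ amplifies it. If $\rho^*<2$, then near
the least stable time points, amplification by a factor $x$ has probability
roughly $x^{-\rho^*}$. The largest discrepancy in the sample is thus about
$\min\{1,T^{1/\rho^*-1}\}$, and for $\rho^*<1$ the number of discrepancies of
order one diverges. This mechanism for power laws is known from Kesten
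\cite{K73}, Baxendale and Stroock \cite{BS88} and Pikovsky \cite{P92}.
Lemma \ref{lem-tail} gives the version we need, which holds uniformly from the
scale $1/T$ up to the scale one.

Case (ii) occurs in simple examples. Let $\sigma=1$ and
$m(u,y)=u+\chi(y)\sin(My)$, where $\chi$ is smooth, has compact support and
equals one on $[-1,1]$. Then (A1)--(A5) hold. At each step, the slope exceeds
$M/2$ in modulus with conditional probability at least some $p_0>0$ that does
not depend on $M$. Hence $\Lambda_u(\rho)\ge\log p_0+\rho\log(M/2)$, and
$\rho^*\to0$ as $M\to\infty$. The oscillation is essential here, as steepness
alone cannot separate the arrays.

\begin{corollary}\label{cor-mon}
Let {\rm(A1)--(A4)} be fulfilled. If $\sigma$ does not depend on $y$ and each
function $m(u,\cdot)$ is monotone, then $\TV\le CT^{-c}$ for some $c>0$.
\end{corollary}

The proofs for this section are given in Appendices \ref{appA} and \ref{appB}.

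\section{Estimation}\label{sec-est}

Singularity of $P_T$ and $Q_T$ does not by itself mean that the two samples
carry different amounts of information about $m$. We now show that they can.
Let $d\ge1$, let $\sigma=1$, let the errors be standard normal, and suppose
that
\[
m(u,y)=g(y)+\theta(u,y).
\]
Here $g$ is a known smooth function with compact support that vanishes on
$[0,1]^d$. The unknown function $\theta$ belongs to the class $\Theta$ of
functions in $C^2([0,1]\times\R^d)$ that vanish for $y\notin[0,1]^d$ and whose
partial derivatives of orders $0$, $1$ and $2$ are bounded by one.
Conditions (A1)--(A3) hold with $\delta=0$. By Theorem 3.2 of \cite{V12} and
Section \ref{sec-ls}, both arrays satisfy \eqref{ls} for some $\rho>0$.

Fix $u\in(0,1]$ and $x\in(0,1)^d$. We wish to estimate $m(u,x)=\theta(u,x)$.
We also consider the subclass $\Theta_0\subset\Theta$ of functions
$\theta(v,y)=\vartheta(v)b(y)$, where $b$ is a fixed smooth function that is
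supported in $[0,1]^d$ and equals one near $x$.

\begin{theorem}\label{th-est}
For every $d\ge1$ and $\zeta>0$, the function $g$ can be chosen such that the
following statements hold for some $c,C>0$ and all large $T$.
\begin{itemize}
\item[\rm(i)] Every estimate $\hat m$ based on the tvNAR sample satisfies
\[
\sup_{\theta\in\Theta}\pr\big(|\hat m-m(u,x)|\ge c\,T^{-2/(d+5)}\big)\ge c .
\]
\item[\rm(ii)] There is an estimate $\hat m$ based on the diagonal sample with
\[
\sup_{\theta\in\Theta}\ex\big(\hat m-m(u,x)\big)^2\le C\,T^{-4/(d+4)+\zeta}.
\]
\item[\rm(iii)] Over $\Theta_0$, statements {\rm(i)} and {\rm(ii)} hold with the
rates $T^{-2/5}$ and $T^{-1+\zeta}$, respectively.
\end{itemize}
\end{theorem}

For small $\zeta$, the two experiments thus have different minimax rates and
are not asymptotically equivalent. Part (i) is the standard lower bound in
dimension $d+1$. The rate in (ii) is, up to $T^\zeta$, the usual mean squared
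error for a time-invariant function of $d$ variables.

The reason is that the amplified discrepancy carries information. Suppose the
lags pass close to $x$ and the series then stays for about $\log T/\log M$
steps where $g$ has slope $M$. In the diagonal array, the difference
$\theta(v+1/T,x)-\theta(v,x)$ is then magnified by a factor of almost $T$, and
it shows up in the next residual. Such episodes can be recognized from the
data, and each yields a noisy measurement of the time derivative of $\theta$.
Integrating these measurements removes the need to localize in time. That
derivative data reduce the dimension of a regression problem was observed by
Hall and Yatchew \cite{HY07}; here the series produces such data by itself.
The estimate is defined in Appendix \ref{appC}.

\section{Concluding remarks}

We have compared two standard constructions of a locally stationary
autoregression. They are statistically interchangeable if the approximation
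error has a moment of order larger than one. Below that order, they may be
asymptotically singular and may have different minimax rates. In particular,
the stationary approximations do not determine how hard an estimation problem
is. Theorem \ref{th-est} is best read as a caution about \eqref{diag} as a model
for expanding dynamics, and less as a practical method.

Some questions remain open. At $\rho^*=1$, Theorem \ref{th-sharp} gives only
$\TV=T^{o(1)}$ and does not identify the limit. For $d>1$, Theorems
\ref{th-up} and \ref{th-crit} apply, but we have not expressed the threshold
through the moment Lyapunov function; we expect this to require an
irreducibility condition on the Jacobians. Finally, we have not determined the
exact minimax rate for the diagonal array with a given function $g$.

\appendix

\section{}\label{appA}

This Appendix contains the proofs of Theorems \ref{th-up} and \ref{th-crit}.
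We write $Z_t$ and $D_t$ for $Z_{t,T}$ and $D_{t,T}$, and we put
$A_t(u)=a(u,\uY_{t-1}(u))$. Thus $A_t(u)$ is a function of $\psi_{t-1}$, and
$Y_t(u)=A_t(u)[\eps_t]$. The positive constants $c$ and $C$ may change from
line to line. We use the inequalities $\|P-Q\|\le(\KL(Q,P)/2)^{1/2}$ and
$\|P-Q\|\le1-\frac12e^{-\KL(Q,P)}$; see \cite[Section 2.4]{Ts09}.

\subsection*{Preliminaries}

In this subsection, (A1)--(A3) are assumed. Let $C_{\K}$ be the diameter of
$\K$, and set
\[
C_0=1+\frac{C_\sigma}{c_\sigma},\qquad
K_2=\frac{2C_m}{c_\sigma}+\frac{C_\sigma(K_1+C_m)}{c_\sigma^2},\qquad
\xi_t=d\Delta C_0(1+|\eps_t|).
\]
The bound required in (A3) is
\begin{equation}\label{delta}
\delta<\Delta\exp\Big(-\frac{(d+1)\,\ex\log\xi_0}{\pr(|\eps_0|>K_2)}\Big).
\end{equation}
Following \cite{V12}, we exploit that a large error moves all trajectories into
the region where $a$ is flat. Let $\Delta_t=\delta$ if
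$\max_{1\le j\le d}|\eps_{t-j}|>K_2$, and $\Delta_t=\Delta$ otherwise. Define
$\Gamma_{s,t}=C_{\K}$ for $s<t\le s+d$, and
\begin{equation}\label{Gamma}
\Gamma_{s,t}=\min\Big\{C_{\K},\
C_0\Delta_t\sum_{j=1}^d(1+|\eps_{t-j}|)\Gamma_{s,t-j}\Big\}
\qquad\text{for }t>s+d .
\end{equation}
This variable depends only on $\eps_{s+1},\dots,\eps_{t-1}$.

\medskip\noindent\textsc{The filter.}
Given data $x_1,\dots,x_T$, put $\hat Y_t(v)=0$ for $t\le0$ and $v\in[0,1]$. For
$t\ge1$, let
\[
\hat A_t(v)=a\big(v,\hat Y_{t-1}(v),\dots,\hat Y_{t-d}(v)\big),\qquad
\hat Y_t(v)=\hat A_t(v)[\hat\eps_t],
\]
where $\hat\eps_t$ is the solution of $\hat A_t(u_t)[\hat\eps_t]=x_t$. Note that
$\hat A_t$ depends only on $x_1,\dots,x_{t-1}$.

\begin{lemma}\label{lem-forget}
\begin{itemize}
\item[\rm(i)] $\ex\Gamma_{s,t}\le C\gamma^{t-s}$ for some $\gamma\in(0,1)$.
\item[\rm(ii)] If two sequences obey \eqref{NAR} for $t>s$ with the same $u$ and
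the same errors, then their values of $a(u,\uY_{t-1})$ differ by at most
$\Gamma_{s,t}$ for all $t>s$.
\item[\rm(iii)] If $x_t=Z_t$ for all $t$, then
$\sup_v|\hat A_t(v)-A_t(v)|\le\Gamma_{0,t}$ for $1\le t\le T$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $s=0$, $y_t=(1+|\eps_t|)\Gamma_{0,t}$ and
$G_t=\max\{y_t,\dots,y_{t-d+1}\}$. For $t>d$, \eqref{Gamma} gives
$y_t\le(\Delta_t/\Delta)\xi_tG_{t-1}$, and hence $G_t\le\xi_tG_{t-1}$. If
$|\eps_r|>K_2$, then $\Delta_{r+1}=\dots=\Delta_{r+d}=\delta$. Therefore, for
$r>d$,
\[
G_{r+d}\le\Pi_rG_{r-1},\qquad
\Pi_r=\xi_r\cdots\xi_{r+d}
\Big\{I(|\eps_r|\le K_2)+\frac\delta\Delta I(|\eps_r|>K_2)\Big\}.
\]
The variables $\Pi_r$ belonging to disjoint blocks are i.i.d.\ and integrable,
and $\ex\log\Pi_r<0$ by \eqref{delta}. Thus $\ex\Pi_r^p<1$ for some
$p\in(0,1]$, and $\ex G_t^p\le C\gamma^t$. Now use
$\Gamma_{0,t}\le C_{\K}^{1-p}G_t^p$.

(iii) Let $e_t=\sup_v|\hat A_t(v)-A_t(v)|\le C_{\K}$. From
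$\hat A_t(u_t)[\hat\eps_t]=A_t(u_t)[\eps_t]$ we get
$|\hat\eps_t-\eps_t|\le e_t(1+|\eps_t|)/c_\sigma$, so that
\[
|\hat Y_t(v)-Y_t(v)|\le C_0(1+|\eps_t|)e_t .
\]
If $\eps_t>K_2$, the same identity gives
$\hat\eps_t>(c_\sigma K_2-2C_m)/C_\sigma=(K_1+C_m)/c_\sigma$. Then both
$\hat Y_t(v)$ and $Y_t(v)$ exceed $K_1$. The case $\eps_t<-K_2$ is symmetric.
For $t>d$, the derivatives of $a(v,\cdot)$ are consequently bounded by
$\Delta_t$ on the segment between the two lag vectors. This yields
$e_t\le C_0\Delta_t\sum_j(1+|\eps_{t-j}|)e_{t-j}$, and (iii) follows by
induction. Part (ii) follows by the same argument with $\hat\eps_t=\eps_t$.
\end{proof}

By (i), $\Gamma_{s,t}\to0$ almost surely as $s\to-\infty$. By (ii), the iterates
of \eqref{NAR} started from zero at time $s$ converge uniformly in $u$. Hence
\eqref{NAR} has a unique solution. It has the form $F(u,\psi_t)$ and is almost
surely continuous in $u$.

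\begin{lemma}\label{lem-var}
Let $\phi:[0,\infty)\to[0,1]$ be Lipschitz with constant $\ell\ge1$, let
$J\subseteq\{1,\dots,T\}$, and put $N=\sum_{t\in J}\phi(D_t)$. Then
$\operatorname{Var}N\le C(1+\log\ell)\,\ex N$.
\end{lemma}

\begin{proof}
Let $t>s+d$, and let $D_t'$ be obtained from $D_t$ by replacing $\psi_s$ with an
independent copy. By Lemma \ref{lem-forget}(ii),
\[
|D_t-D_t'|\le2\Delta\sum_{j=1}^d(1+|\eps_{t-j}|)\Gamma_{s,t-j}.
\]
The right-hand side is independent of $\psi_s$ and has mean at most
$C\gamma^{t-s}$. Since $D_s$ is a function of $\psi_s$,
\[
\operatorname{Cov}\big(\phi(D_s),\phi(D_t)\big)
=\ex\big[\phi(D_s)\{\phi(D_t)-\phi(D_t')\}\big]
\le\min\{1,C\ell\gamma^{t-s}\}\,\ex\phi(D_s).
\]
For $s\le t\le s+d$, the covariance is at most $\ex\phi(D_s)$. Summing over $t$
and $s$ completes the proof.
\end{proof}

\subsection*{Proof of Theorem \ref{th-up}}

We condition on $\psi_0$ and denote the conditional laws of the two samples by
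$P$ and $Q$. The errors $\eps_1,\dots,\eps_t$ can be computed recursively from
$\psi_0$ and $Z_1,\dots,Z_t$. Hence $A_t(u_t)=\alpha_t(Z_1,\dots,Z_{t-1})$ for a
measurable function $\alpha_t$. Let $\beta_t=a(u_t,x_{t-1},\dots,x_{t-d})$,
where $x_s=Y_s(0)$ for $s\le0$. Then $Q$ and $P$ have the densities
$\prod_tf_{\alpha_t}(x_t)$ and $\prod_tf_{\beta_t}(x_t)$, and we may regard
$D_t=|\alpha_t-\beta_t|$ as a function of $x_1,\dots,x_{t-1}$. By (E2) and
affine invariance,
\begin{equation}\label{KLstep}
\KL(f_{\alpha_t},f_{\beta_t})\le CD_t^2
\end{equation}
whenever $D_t\le c_\sigma/2$.

Let $\eta_k=2^{-k-1}c_\sigma$ for $k\ge0$, and let $\tau_k$ be the first $t$ with
$\sum_{s\le t}D_s^2>\eta_k^2$. The event $\{\tau_k=t\}$ depends only on
$x_1,\dots,x_{t-1}$. Let $Q^k$ be the law that uses the conditional density
$f_{\alpha_t}$ for $t<\tau_k$ and $f_{\beta_t}$ for $t\ge\tau_k$. Then
$\|Q-Q^0\|\le Q(H_T>\eta_0^2)$. By \eqref{KLstep} and the chain rule,
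$\KL(Q^k,P)\le C\eta_k^2\to0$.

The laws $Q^k$ and $Q^{k+1}$ both agree with $Q$ before time $\tau_{k+1}$. Given
the observations before that time, the divergence of $Q^k$ from $Q^{k+1}$ is at
most $C\eta_k^2$. Thus $\|Q^k-Q^{k+1}\|\le C\eta_kQ(H_T>\eta_{k+1}^2)$, and
\[
\|Q-P\|\le Q(H_T>\eta_0^2)+C\sum_{k\ge0}\eta_k\,Q(H_T>\eta_{k+1}^2)
\le C\int(1\wedge H_T^{1/2})\,dQ .
\]
Integrating over $\psi_0$ proves the first claim. For the second, note that
$D_t\le C\sum_{j=1}^d|Y_{t-j}(u_t)-Y_{t-j}(u_{t-j})|$. So \eqref{lip} gives
$\ex D_t^\rho\le CT^{-\rho}$. As $1\le\rho\le2$,
\[
\ex H_T^{1/2}\le\ex\Big(\sum_tD_t^\rho\Big)^{1/\rho}
\le\Big(\sum_t\ex D_t^\rho\Big)^{1/\rho}\le CT^{1/\rho-1}.
\]

\subsection*{Proof of Theorem \ref{th-crit}}

All our lower bounds on $\TV$ come from the next lemma.

\begin{lemma}\label{lem-test}
Let $d\le t_0<T$ and $H^\circ=\sum_{t_0<t\le T}D_t^2$. For each $p\ge2$,
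\begin{align}
\eta\,\pr(H^\circ\ge4\eta^2)&\le C_p\TV^{1-1/p}+C\gamma^{t_0}
&&\text{if }0<\eta\le1,\label{test1}\\
1-\TV&\le\pr(H^\circ<4\eta^2)+C/\eta&&\text{if }\eta\ge1.\label{test2}
\end{align}
The constants do not depend on $\eta$, $t_0$ or $T$.
\end{lemma}

\begin{proof}
For $\alpha,\beta\in\K$, we have
\begin{equation}\label{bilip}
c|\alpha-\beta|\le\tfrac12\int|f_\alpha-f_\beta|\le C|\alpha-\beta| .
\end{equation}
The upper bound follows from (E2). For the lower bound, compare the two
distribution functions at $0$ and $1$. The map
$(\mu,\varsigma)\mapsto(-\mu/\varsigma,(1-\mu)/\varsigma)$ is bi-Lipschitz on
$\K$, and $f_\eps$ is bounded away from zero on compact sets.

For $t>t_0$, define the following functions of $x_1,\dots,x_{t-1}$:
\begin{gather*}
\hat\alpha_t=\hat A_t(u_t),\qquad \beta_t=a(u_t,x_{t-1},\dots,x_{t-d}),\qquad
B_t=\{y:f_{\hat\alpha_t}(y)>f_{\beta_t}(y)\},\\
\hat D_t=|\hat\alpha_t-\beta_t|,\qquad
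\hat H_t=\sum_{t_0<s\le t}\hat D_s^2,\qquad
\omega_t=(\hat D_t\wedge\eta)\,I(\hat H_{t-1}<\eta^2).
\end{gather*}
The weights satisfy
\begin{equation}\label{weights}
\sum_t\omega_t^2\le2\eta^2,\qquad
\hat H_T\wedge\eta^2\le\sum_t\omega_t\hat D_t\le\eta^2+C_{\K}\eta .
\end{equation}
Our test statistic is
\[
S=\sum_{t>t_0}\omega_t\Big\{I(x_t\in B_t)-\int_{B_t}f_{\beta_t}\Big\}.
\]
Under $P_T$, it is a sum of martingale differences bounded by $\omega_t$. So it
has mean zero, and $\|S\|_p\le C_p\eta$ by Burkholder's inequality.

Now let $x_t=Z_t$ and $R=\sum_{t>t_0}\Gamma_{0,t}$. Since $\Gamma_{0,t}$ is
bounded, Lemma \ref{lem-forget} gives
\[
\ex R\le C\gamma^{t_0},\qquad\|R\|_p\le C_p,\qquad
\hat H_T^{1/2}\ge(H^\circ)^{1/2}-R .
\]
Write $S=S'+S''$, where
$S''=\sum_t\omega_t\int_{B_t}(f_{A_t(u_t)}-f_{\beta_t})$. Then $S'$ is a sum of
martingale differences with respect to $\psi_t$, and $\|S'\|_p\le C_p\eta$. By
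\eqref{bilip}, replacing $A_t(u_t)$ with $\hat\alpha_t$ changes $S''$ by at most
$C\eta R$. After this replacement, the integral over $B_t$ equals
$\frac12\int|f_{\hat\alpha_t}-f_{\beta_t}|$. Hence \eqref{bilip} and
\eqref{weights} yield
\begin{equation}\label{drift}
c_1(\hat H_T\wedge\eta^2)-C\eta R\le S''\le C\eta(1+\eta+R)
\end{equation}
with a constant $c_1>0$.

Let $\eta\le1$. Then $\|S\|_p\le C_p\eta$ under both laws, and H\"older's
inequality with respect to the measure $|Q_T-P_T|$ gives
\[
\ex S''=\int S\,d(Q_T-P_T)\le C_p\,\eta\,\TV^{1-1/p}.
\]
On the other hand,
$\pr(\hat H_T\ge\eta^2)\ge\pr(H^\circ\ge4\eta^2)-\ex R/\eta$. Together with
\eqref{drift}, this proves \eqref{test1}.

Let $\eta\ge1$. If $H^\circ\ge4\eta^2$ and $R\le c\eta$ with $c$ small enough,
then $S''\ge c_1\eta^2/2$. By the inequalities of Markov and Chebyshev,
\[
Q_T(S<c_1\eta^2/4)\le\pr(H^\circ<4\eta^2)+C/\eta,\qquad
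P_T(S\ge c_1\eta^2/4)\le C/\eta^2 .
\]
This proves \eqref{test2}.
\end{proof}

We turn to the theorem. Since $D_t\le C_{\K}$, Lemma \ref{lem-var} gives
$\operatorname{Var}H^\circ\le C\,\ex H^\circ$. For fixed $t_0$, we have
$\ex H_T-\ex H^\circ\to0$ by continuity of $u\mapsto Y_t(u)$ and bounded
convergence.

(i) If $\ex H_T\to0$, then $\TV\to0$ by Theorem \ref{th-up}. Conversely, suppose
that $\ex H_T\ge b$ along a subsequence, where $0<b\le1$. By the Paley--Zygmund
inequality, $\pr(H^\circ\ge b/4)\ge c$ for large $T$ in the subsequence, with
$c$ not depending on $t_0$. Apply \eqref{test1} with $\eta=b^{1/2}/4$ and a
sufficiently large fixed $t_0$. It follows that $\TV$ does not tend to zero.

(ii) If $\ex H_T\to\infty$, then $H^\circ\to\infty$ in probability for $t_0=d$.
Letting first $T$ and then $\eta$ tend to infinity in \eqref{test2}, we obtain
$\TV\to1$. Conversely, under (A1), the bound \eqref{KLstep} holds without
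restriction on $D_t$. Thus $\KL(Q_T,P_T)\le C\,\ex H_T$ and
$\TV\le1-\frac12\exp(-C\,\ex H_T)$.

\section{}\label{appB}

In this Appendix, we prove Theorem \ref{th-sharp} and Corollary \ref{cor-mon}.
Conditions (A1)--(A4) are assumed throughout, and $\kappa$ denotes the supremum
on the right-hand side of Theorem \ref{th-sharp}(i).

\subsection*{Preliminaries}

\noindent\textsc{Linearization.}
The sequence $A_t(u)$ is a stationary version of the Markov chain
$\alpha_{t+1}=a(u,\alpha_t[\eps_t])$ on $\K$. A tangent vector $w_t\in\R^2$ of
this chain evolves by
\begin{equation}\label{tangent}
w_{t+1}=\partial_ya(u,\alpha_t[\eps_t])\;w_t[\eps_t].
\end{equation}
For $\rho\in(0,2]$, let $N_n(u,\alpha,w)=\ex|w_n|^\rho$ for the initial values
$(\alpha_0,w_0)=(\alpha,w)$. Let $\bar N_n(u)$ and $\underline N_n(u)$ be its
supremum and infimum over $\alpha\in\K$ and $|w|=1$. All three functions are
continuous by dominated convergence, and $\bar N_n(u)$ is submultiplicative in
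$n$. The chain rule gives
\[
c\,\bar N_{n+1}(u)\le\sup_y\ex|\Phi_{n,u}'(y)|^\rho\le C\,\bar N_{n-1}(u),
\]
so that $n^{-1}\log\bar N_n(u)\to\Lambda_u(\rho)$.

We have $|w_{t+1}|\le\nu_t|w_t|$, where the variables
$\nu_t=\Delta_{t+1}(1+|\eps_t|)$ are i.i.d.\ and integrable. By \eqref{delta},
$\ex\log\nu_t<0$. Hence $\sup_u\Lambda_u(\rho)<0$ for small $\rho$, and
$\kappa>0$. By Jensen's inequality, $\Lambda_u(\rho)<0$ for all $u$ and all
$\rho<\kappa$.

\medskip\noindent\textsc{Pairs of trajectories.}
Run two chains with the same errors, with parameters $u\ne v$ and with initial
values in $\K$. Let $W_t$ be their difference, and let $h=|u-v|$. Then
\begin{equation}\label{crude}
|W_{t+1}|\le\Delta(1+|\eps_t|)|W_t|+\Delta h .
\end{equation}
Consider a sequence of parameters and initial values along which $W_0\to0$ and
$h/|W_0|\to0$. By compactness, it has a subsequence along which $u$, $\alpha_0$
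and $W_0/|W_0|$ converge. Since $a$ is continuously differentiable, along this
subsequence
\begin{equation}\label{lin}
W_n/|W_0|\to w_n\qquad\text{for every $n$ and every realization of the errors,}
\end{equation}
where $w_n$ solves \eqref{tangent} with the limiting parameter and initial
values. By the \emph{stationary pair}, we mean the choice
$W_t=A_t(u)-A_t(v)$. For this pair, $Y_0(u)-Y_0(v)=W_0[\eps_0]$, and $W_0$ is
independent of $\eps_0$. Therefore
\begin{equation}\label{YW}
c\,\ex|W_0|^\rho\le\ex|Y_0(u)-Y_0(v)|^\rho\le C\,\ex|W_0|^\rho .
\end{equation}

\medskip\noindent\textsc{The derivative process.}
The function $u\mapsto A_t(u)$ is almost surely continuously differentiable.
To see this, differentiate the iterate started from zero at time $s$. The
derivative is a finite sum whose $k$th term is bounded by
$\Delta\nu_{t-1}\cdots\nu_{t-k}$. These bounds are almost surely summable, and
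each term converges uniformly in $u$ as $s\to-\infty$. The derivative
$\dot A_t(u)$ is a stationary function of $\psi_{t-1}$. With
$V_t=\dot A_t[\eps_t]$ and the argument $u$ suppressed, it satisfies
\begin{equation}\label{deriv}
\dot A_{t+1}=\partial_ua(u,Y_t)+\partial_ya(u,Y_t)V_t .
\end{equation}
Here $V_t$ is the derivative process in the sense of \cite{DS06,DRW19}.

Call $u$ \emph{regular} if it is not an affine point and $\partial_ya(u,\cdot)$
does not vanish identically. Under (A5), the regular points are dense. Indeed,
if $\partial_ya(u,\cdot)\equiv0$ for all $u$ in an interval, then all these
points are affine. So every interval has a subinterval on which
$\partial_ya(u,\cdot)\not\equiv0$, and this subinterval contains a point that
is not affine.

\begin{lemma}\label{lem-reg}
If $u$ is regular, then $\partial_ya(u,Y_0)V_0$ is not almost surely equal to a
function of $Y_0$.
\end{lemma}

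\begin{proof}
Otherwise, $V_0=\phi(Y_0)$ almost surely on $\{Y_0\in O\}$ for some function
$\phi$, where $O=\{y:\partial_ya(u,y)\ne0\}$ is open and nonempty. Define
functions $b_0,b_1$ of $\psi_{-1}$ by $\dot A_0=(b_0,0)+b_1A_0$, so that
$V_0=b_0+b_1Y_0$. Given $\psi_{-1}$, the variable $Y_0$ has a positive density.
Almost surely, therefore, $b_0+b_1y=\phi(y)$ for almost all $y\in O$. It
follows that $b_0$ and $b_1$ are constants. By stationarity,
$\dot A_1=(b_0,0)+b_1a(u,Y_0)$. Inserting this into \eqref{deriv}, we obtain
\eqref{affine} for almost all $y$, and by continuity for all $y$. This is a
contradiction.
\end{proof}

\subsection*{Auxiliary results}

\begin{lemma}\label{lem-mom}
If $\rho\in(0,2]$ and $\Lambda_u(\rho)<0$ for all $u$, then \eqref{lip} holds.
\end{lemma}

\begin{proof}
By continuity, submultiplicativity and compactness of $[0,1]$, there is an $n$
with $\sup_u\bar N_n(u)\le1/4$. Start a pair of trajectories from fixed values.
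There is a constant $L$ such that $\ex|W_n|^\rho\le\frac12|W_0|^\rho$ whenever
$Lh\le|W_0|\le1/L$. Otherwise, counterexamples with $L\to\infty$ would
contradict \eqref{lin}, since \eqref{crude} permits dominated convergence. If
$|W_0|<Lh$, then $\ex|W_n|^\rho\le Ch^\rho$ by \eqref{crude}.

If $|W_0|>1/L$, insert a third trajectory that has the parameter of the first
chain and the initial value of the second. Lemma \ref{lem-forget}(ii) and
\eqref{crude} give $\ex|W_k|^\rho\le2\,\ex\Gamma_{0,k}^\rho+C_kh^\rho$. Fix
$k\ge n$ with $2\,\ex\Gamma_{0,k}^\rho\le\frac12L^{-\rho}$.

We now sample the stationary pair at state-dependent times, a device taken from
Meyn and Tweedie \cite{MT94}. Let $\tau_0=0$. Put $\tau_{j+1}=\tau_j+n$ if
$|W_{\tau_j}|\le1/L$, and $\tau_{j+1}=\tau_j+k$ otherwise. By the strong Markov
property,
\[
\ex|W_{\tau_{j+1}}|^\rho\le\tfrac12\ex|W_{\tau_j}|^\rho+Ch^\rho ,
\]
so that $\ex|W_{\tau_j}|^\rho\le C2^{-j}+Ch^\rho$. By stationarity and
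\eqref{crude}, for every $r\ge1$,
\[
r\,\ex|W_0|^\rho\le\sum_{j=0}^{r-1}\sum_{i=0}^{k-1}\ex|W_{\tau_j+i}|^\rho
\le C+Crh^\rho .
\]
Divide by $r$, let $r\to\infty$ and use \eqref{YW}.
\end{proof}

\begin{lemma}\label{lem-tail}
Assume {\rm(A5)}, and let $\kappa<\rho\le2$. There are a nondegenerate interval
$\mathcal I\subseteq[0,1]$ and constants $L,L'$ such that
\[
\pr\big(|A_0(u)-A_0(v)|\ge\eta\big)\ge\big(|u-v|/\eta\big)^\rho
\]
for all distinct $u,v\in\mathcal I$ and all $\eta$ with
$L'|u-v|\le\eta\le1/L$.
\end{lemma}

\begin{proof}
\textsc{Uniform expansion.}
Choose $p<\kappa<\rho'<\rho$. There is a point $u^\circ$ with
$\Lambda_{u^\circ}(\rho')\ge0$, whereas $\Lambda_{u^\circ}(p)<0$. H\"older's
inequality implies that $\Lambda_{u^\circ}(\rho)>0$. Hence
$\bar N_n:=\bar N_n(u^\circ)\to\infty$. We claim that
$\underline N_n(u^\circ)\ge3$ for some $n$.

Conditioning on the first step, we can write
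$N_n(u^\circ,\alpha,w)=\bar N_{n-1}\int k_{\alpha,w}\chi_n$, where, for
$\alpha=(\mu,\varsigma)$,
\[
k_{\alpha,w}(y)=\Big|w\Big[\frac{y-\mu}\varsigma\Big]\Big|^\rho f_\alpha(y),
\qquad
\chi_n(y)=\frac{N_{n-1}\big(u^\circ,a(u^\circ,y),\partial_ya(u^\circ,y)\big)}
{\bar N_{n-1}}\in[0,\Delta^\rho].
\]
The functions $k_{\alpha,w}$ with $\alpha\in\K$ and $|w|=1$ are positive almost
everywhere. By Scheff\'e's lemma, they form a compact subset of $L^1$. Suppose
the claim fails, and consider the infinitely many $n$ with
$\bar N_n\ge\bar N_{n-1}$. Along these,
\[
\sup_{\alpha,w}\int k_{\alpha,w}\chi_n\ge1,\qquad
\inf_{\alpha,w}\int k_{\alpha,w}\chi_n\to0 .
\]
By compactness, $\int k_{\alpha,w}\chi_n\to0$ along a subsequence for one fixed
pair $(\alpha,w)$. Along a further subsequence, $\chi_n\to0$ almost everywhere.
Dominated convergence and compactness then force the supremum to tend to zero.
This contradiction proves the claim.

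Fix such an $n$. There is a constant $L\ge1$ such that, for
$|u-u^\circ|\le1/L$, we have $\underline N_n(u)\ge2$, and every pair started
from fixed values satisfies
\begin{equation}\label{expand}
\ex\big(|W_n|\wedge L|W_0|\big)^\rho\ge2|W_0|^\rho
\qquad\text{if }Lh\le|W_0|\le1/L .
\end{equation}
The first property follows by continuity. If the second failed for arbitrarily
large $L$, then \eqref{lin} and Fatou's lemma would give
$\underline N_n(u^\circ)\le2$.

\medskip\noindent\textsc{An infinite moment.}
Choose a regular point $\bar u$ with $|\bar u-u^\circ|<1/L$. We show that
$\ex|\dot A_0(\bar u)|^\rho=\infty$. Let $V_0'$ be a conditionally independent
copy of $V_0$ given $Y_0$, constructed independently of
$\eps_1,\eps_2,\dots$. Define $\dot A_t'$ for $t\ge1$ by \eqref{deriv}, starting
from $(Y_0,V_0')$. Then $\dot A_t'$ has the same law as $\dot A_t$. The
difference $w_t=\dot A_t-\dot A_t'$ solves \eqref{tangent} with
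$w_1=\partial_ya(\bar u,Y_0)(V_0-V_0')$. By Lemma \ref{lem-reg}, $w_1$ is
nonzero with positive probability. Hence
$\ex|w_{1+jn}|^\rho\ge2^j\,\ex|w_1|^\rho\to\infty$. If $\ex|\dot A_0|^\rho$ were
finite, the left-hand side would be bounded.

\medskip\noindent\textsc{The tail bound.}
We can thus choose $L'>L$ such that
\[
\ex\big[|\dot A_0(\bar u)|^\rho\,I(L<|\dot A_0(\bar u)|<L')\big]>2L^\rho .
\]
For the stationary pair, $|W_0|/h\to|\dot A_0(\bar u)|$ almost surely as
$u,v\to\bar u$. By Fatou's lemma, there is an interval $\mathcal I$ containing
$\bar u$, and lying within distance $1/L$ of $u^\circ$, such that
\[
E_\eta:=\ex\big[|W_0|^\rho\,I(Lh\le|W_0|<\eta)\big]\ge2(Lh)^\rho
\]
for $u,v\in\mathcal I$ and $\eta\ge L'h$. If also $\eta\le1/L$, then
\eqref{expand} and stationarity yield
\[
2E_\eta\le\ex(|W_n|\wedge L\eta)^\rho=\ex(|W_0|\wedge L\eta)^\rho
\le(Lh)^\rho+E_\eta+(L\eta)^\rho\,\pr(|W_0|\ge\eta).
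\]
Therefore $\pr(|W_0|\ge\eta)\ge(h/\eta)^\rho$.
\end{proof}

\subsection*{Proof of Theorem \ref{th-sharp}}

(i) Lemma \ref{lem-mom} gives $\rho^*\ge\kappa>0$. If $\kappa<\rho'<\rho\le2$,
apply Lemma \ref{lem-tail} with exponent $\rho'$ and $\eta=1/L$. Together with
\eqref{YW}, it gives $\ex|Y_0(u)-Y_0(v)|^\rho\ge c|u-v|^{\rho'}$ on
$\mathcal I$. So \eqref{lip} fails for $\rho$, and $\rho^*=\kappa$.

For the remaining parts, let $t_0=\lfloor(\log T)^2\rfloor$. Given an interval
$\mathcal I$, let $J$ be the set of $t>t_0$ with $u_{t-1},u_t\in\mathcal I$. It
has at least $cT$ elements for large $T$. Since $d=1$,
\begin{equation}\label{DW}
D_t=\big|a(u_t,Y_{t-1}(u_t))-a(u_t,Y_{t-1}(u_{t-1}))\big|
\ge|A_t(u_t)-A_t(u_{t-1})|-\Delta/T .
\end{equation}

(ii) Take $\rho\in(\kappa,1)$ and $\eta=1/L$ in Lemma \ref{lem-tail}. By
\eqref{DW}, $\ex H_T\ge cT^{1-\rho}\to\infty$. Now apply Theorem \ref{th-crit}.

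(iii) The upper bound is trivial for $\kappa=1$, and follows from Theorem
\ref{th-up} for $\kappa>1$. For the lower bound, note that $\gamma^{t_0}$ decays
faster than any power of $T$ and that $p$ is arbitrary in \eqref{test1}. Hence
$\TV\ge T^{-b-o(1)}$ whenever $b>0$ and
\begin{equation}\label{goal}
\liminf_{T\to\infty}\pr(H^\circ\ge cT^{-2b})>0\qquad\text{for some }c>0 .
\end{equation}

First let $1\le\kappa<2$. Choose $\kappa<\rho<\rho'<2$, and put
$\eta=T^{1/\rho'-1}$. Then $\eta\to0$ and $T\eta\to\infty$. For large $T$ and
$t\in J$, Lemma \ref{lem-tail} and \eqref{DW} give
$\pr(D_t\ge3\eta)\ge(4T\eta)^{-\rho}$. Let $\phi$ equal zero on $[0,2\eta]$,
equal one on $[3\eta,\infty)$ and be linear in between. Then
$N=\sum_{t\in J}\phi(D_t)$ has mean at least $cT^{1-\rho/\rho'}$. By Lemma
\ref{lem-var}, $\pr(N=0)\le C\log T/\ex N\to0$. Since $N>0$ implies
$H^\circ\ge4\eta^2$, we obtain \eqref{goal} with $b=1-1/\rho'$. Now let
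$\rho'\downarrow\kappa$.

Finally, let $\kappa=2$, and let $\bar u$ be a regular point. As
$u,v\to\bar u$,
\[
\frac{a(u,Y_0(u))-a(u,Y_0(v))}{u-v}\to
\partial_ya(\bar u,Y_0(\bar u))V_0(\bar u)\qquad\text{a.s.}
\]
By Lemma \ref{lem-reg}, the limit is nonzero with positive probability. So there
is an interval $\mathcal I$ such that $\pr(D_t\ge c/T)\ge c$ for $t\in J$. The
number of $t\in J$ with $D_t\ge c/T$ is at most $T$ and has mean at least $c'T$
for some $c'>0$. It is therefore at least $c'T/2$ with probability at least
$c'/2$. This proves \eqref{goal} with $b=1/2$.

\subsection*{Proof of Corollary \ref{cor-mon}}

The random function $\Phi_{n,u}$ is monotone. By Lemma \ref{lem-forget}(ii), its
range has length at most $\Gamma_{0,n}$. Hence
$\ex\int|\Phi_{n,u}'(y)|\,dy\le C\gamma^n$. The transition density of \eqref{NAR}
is bounded, so conditioning on the first step gives
$\sup_y\ex|\Phi_{n+1,u}'(y)|\le C\gamma^n$. Since also
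$|\Phi_{n,u}'|\le\Delta^n$, we get
$\Lambda_u(\rho)\le\log\gamma+(\rho-1)\log\Delta$ for $\rho\ge1$. This is
negative for some $\rho>1$. Lemma \ref{lem-mom} and Theorem \ref{th-up} complete
the proof.

\section{}\label{appC}

This Appendix contains the proof of Theorem \ref{th-est}. We may assume that
$\zeta<4/(d+4)$. All bounds are uniform in $\theta$.

\subsection*{Auxiliary results}

\noindent\textsc{The function $g$.}
Let $q$ be a smooth function of period one with $|q|\le1$ and $q(z)=z$ for
$|z|\le1/4$. Let $\chi:\R^d\to[0,1]$ be smooth, equal to one on
$[3,6]\times[-7,7]^{d-1}$ and compactly supported in $\{y:y^1>2\}$, where $y^1$
is the most recent lag. Let $\varphi$ be the standard normal density and
$p_0=\varphi(6)/4$. Fix an integer $M\ge p_0^{-4/\zeta}$, and define
\[
g(y)=q(My^1)\chi(y),\qquad
G=\{z\in[4,5]:\operatorname{dist}(Mz,\mathbb Z)\le1/8\}.
\]
The set $G$ has Lebesgue measure $1/4$. As $g$ and $\theta(v,\cdot)$ have
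disjoint supports, $|m|\le1$. In particular, $|Y_t(v)-Z_t|\le2$ for all $t$ and
$v$.

Let $n_T$ be the largest $n$ with $8nM^n\le T$, and put $\lambda=M^{n_T}/T$. For
large $T$,
\begin{equation}\label{lambda}
n_T\le C\log T,\qquad c/\log T\le\lambda\le1,\qquad
p_0^{n_T}\ge T^{-\zeta/4}.
\end{equation}

\medskip\noindent\textsc{Trials.}
Let $h>0$ be such that the cube $\mathcal C=x+[-h,h]^d$ lies in $[0,1]^d$. For
$n\in\{0,n_T\}$, a \emph{trial of depth $n$} is a block of times
$r,\dots,s+n$ with $s=r+d+1$. We say that it \emph{succeeds} if
\[
Z_r\in[-4,-3],\qquad X:=\uZ_{s-1}\in\mathcal C,\qquad
Z_s,\dots,Z_{s+n-1}\in G .
\]
Its \emph{response} is $R=Z_{s+n}-g(\uZ_{s+n-1})$. Both success and response are
observable. Let $\bar\theta(v)$ be the average of $\theta(v,\cdot)$ over
$\mathcal C$, and set $\mu_0=\bar\theta$ and $\mu_{n_T}=\lambda\bar\theta'$.

\begin{lemma}\label{lem-trial}
Given $\psi_{r-1}$, a trial of depth $n$ succeeds with probability at least
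$ch^dp_0^n$. Given $\psi_{r-1}$ and success, the response has second moment at
most $C$ and mean $\mu_n(u_{s+n})+O(h^2+1/T)$. The term $h^2$ is absent if each
$\theta(v,\cdot)$ is constant on $\mathcal C$.
\end{lemma}

\begin{proof}
Suppose that the trial succeeds. Then $Y_r(v)<0$ for all $v$. By induction,
$Y_t(v)=\eps_t=Z_t$ for $r<t<s$ and all $v$. Indeed, at these times $\theta$
vanishes because one lag is negative, and $g$ vanishes because the first lag is
at most one. Consequently, $Y_s(v)=\theta(v,X)+\eps_s$ for all $v$. We claim
that
\begin{equation}\label{amplify}
Y_{s+k}(v)-Y_{s+k}(v')=M^k\{\theta(v,X)-\theta(v',X)\}
\end{equation}
for $0\le k\le n$ and $v,v'\in[u_s,u_{s+n}]$. This is true for $k=0$. If it
holds for some $k<n$, then
\[
|Y_{s+k}(v)-Z_{s+k}|\le M^kn/T\le1/(8M).
\]
So $MY_{s+k}(v)$ lies within $1/4$ of the integer $j$ nearest to $MZ_{s+k}$. At
the vectors $\uY_{s+k}(v)$ and $\uZ_{s+k}$, we have $\chi=1$ and $\theta=0$. Hence
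$Y_{s+k+1}(v)=MY_{s+k}(v)-j+\eps_{s+k+1}$, which proves \eqref{amplify} for
$k+1$. It also shows that, for $1\le k\le n$,
\begin{equation}\label{resid}
Z_{s+k}=q(MZ_{s+k-1})+M^k\{\theta(u_{s+k},X)-\theta(u_{s+k-1},X)\}+\eps_{s+k}.
\end{equation}
In particular, $R=\theta(u_s,X)+\eps_s$ if $n=0$, and
\[
R=\lambda\,\partial_u\theta(u_{s+n},X)+O(1/T)+\eps_{s+n}\qquad\text{if }n=n_T .
\]
In both cases, the last error is independent of $\psi_{s+n-1}$, which determines
$X$ and success.

Each of the above formulas for an observation uses only the constraints on
earlier observations. Condition on $\psi_r$ with $Z_r\in[-4,-3]$. On
$\mathcal C\times G^n$, the density of $(X,Z_s,\dots,Z_{s+n-1})$ is then
$\prod_{r<t<s+n}\varphi(\eps_t)$, with the errors expressed through these
formulas. All of them satisfy $|\eps_t|\le|Z_t|+1\le6$. Moreover,
$\pr(Z_r\in[-4,-3]\mid\psi_{r-1})\ge\varphi(5)$. This gives the bound on the
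success probability.

By \eqref{resid}, the logarithm of the density is Lipschitz in $X$ with constant
$C(1+\sum_{k<n}M^k/T)\le C$. Given $\psi_{r-1}$ and success, $X$ therefore has a
density of the form $(2h)^{-d}(1+O(h))$ on $\mathcal C$. The functions
$\theta(v,\cdot)$ and $\partial_u\theta(v,\cdot)$ vary by $O(h)$ on
$\mathcal C$. So their conditional means at $X$ differ from their averages over
$\mathcal C$ by $O(h^2)$, and do not differ at all if they are constant there.
\end{proof}

\subsection*{Proof of Theorem \ref{th-est}}

\noindent\textsc{Upper bounds.}
For the class $\Theta$, let $h=T^{-1/(d+4)}$. For $\Theta_0$, fix $h$ so small
that $b=1$ on $\mathcal C$. Divide $(0,1]$ into
$N=\lceil T^{1-\zeta/2}h^d\rceil$ intervals $I_1,\dots,I_N$ of equal length. For
each of the two depths $n$, split the times $t$ with $t/T\in I_k$ into
consecutive disjoint trials, discarding a remainder. Let $R_k^{(n)}$ be the
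response of the first successful trial, or zero if there is none. The estimate
is
\[
\hat m=\frac1N\sum_{k=1}^NR_k^{(0)}
+\frac1\lambda\sum_{k=1}^NR_k^{(n_T)}\int_{I_k}\{v-I(v>u)\}\,dv .
\]

Each interval contains at least $cT^{\zeta/2}h^{-d}/\log T$ trials. Let
$\mathcal G_k$ be the $\sigma$-field generated by the errors up to the end of
$I_k$. By Lemma \ref{lem-trial} and \eqref{lambda}, the probability given
$\mathcal G_{k-1}$ that all trials in $I_k$ fail is at most
$\exp(-cT^{\zeta/4}/\log T)=O(1/N)$. The variable $R_k^{(n)}$ is
$\mathcal G_k$-measurable. By the same lemma, it has bounded second moment, and
\[
\ex\big[R_k^{(n)}\mid\mathcal G_{k-1}\big]=\mu_n(v)+O(h^2+1/N)
\qquad\text{for all }v\in I_k .
\]
After subtracting these conditional means, each of the two sums in $\hat m$ is a
martingale, with weights at most $1/(\lambda N)$. Integration by parts gives
\[
\bar\theta(u)=\int_0^1\bar\theta(v)\,dv
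+\int_0^1\{v-I(v>u)\}\,\bar\theta'(v)\,dv ,
\]
and $\bar\theta(u)=\theta(u,x)+O(h^2)$ by symmetry of $\mathcal C$. We conclude
that
\[
\ex\big(\hat m-\theta(u,x)\big)^2\le C\lambda^{-2}\big(h^4+1/N\big)
\le C(\log T)^2\big(h^4+T^{\zeta/2-1}h^{-d}\big).
\]
This proves (ii). Over $\Theta_0$, the term $h^4$ is absent and $h$ is fixed,
which gives the upper bound in (iii).

\medskip\noindent\textsc{Lower bounds.}
Let $\beta$ be a smooth function on $\R^{d+1}$ with compact support and
$\beta(0)=1$, and let $\ell=T^{-1/(d+5)}$. We compare $\theta_0=0$ with
\[
\theta_1(v,y)=c\,\ell^2\beta\Big(\frac{v-u}\ell,\frac{y-x}\ell\Big).
\]
For small $c$ and large $T$, we have $\theta_1\in\Theta$ and
$\theta_1(0,\cdot)=0$. So the two tvNAR processes have the same initial law.
The density of $\uY_{t-1,T}$ is bounded by $(2\pi)^{-d/2}$. The divergence
between the two sample laws is therefore at most
\[
\frac12\sum_{t=1}^T\ex_{\theta_1}\big[\theta_1(u_t,\uY_{t-1,T})^2\big]
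\le CT\ell^{d+5}=C .
\]
Their total variation distance is thus bounded away from one, while
$\theta_1(u,x)-\theta_0(u,x)=c\ell^2$. Every estimate consequently errs by at
least $c\ell^2/2$ with probability bounded away from zero under one of the two
laws. This proves (i). For $\Theta_0$, apply the same argument to
$\theta_1(v,y)=c\ell^2\beta((v-u)/\ell,0)\,b(y)$ with $\ell=T^{-1/5}$.

\end{document}
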